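# Pooled experimentation, patience and long-run specialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines Klimenko's (2004) conjecture that independent entrepreneurs discover a country's comparative advantage better than an optimizing government. Industries have independent priors, and entrepreneurs do not observe one another. If the government can license only one firm per industry per period, \(M\) entrepreneurs always earn at least the expected discounted welfare of the optimal government with capacity \(M\). The main result concerns a government that can concentrate its capacity, when returns are Brownian and priors are normal. If industries are equally noisy, more capacity or more patience weakly improves long-run specialization, for any number of industries and any such priors. For any two unequal noise levels there are economies in which the ranking is reversed. With Bernoulli outcomes and beta priors the reversal can be almost total.

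*JEL classification:* F13; D83; C44; O14

*Keywords:* Industrial targeting; Incomplete learning; Multi-armed bandits; Gittins index

## 1. Introduction

Governments that promote new industries seldom know in advance which of them suit the country. They find out by licensing entrants and watching the results, and they stop learning about an industry when they stop promoting it. Klimenko (2004) modeled this process as a multi-armed bandit and showed that a well-designed policy can leave the country permanently specialized in the wrong industries. He conjectured that entrepreneurs experimenting in parallel would do better. His footnote 40 proposes a test: compare \(M\) independent agents, each able to try one industry at a time, with a single optimizing agent who has capacity \(M\).

This paper carries out that comparison. The government differs from the entrepreneurs in two respects. It pools the results of all experiments, and in Klimenko's model it must spread its capacity over \(M\) different industries. I first show that the advantage of pooling never outweighs the cost of spreading. For any independent industries with bounded rewards, the entrepreneurs earn at least as much expected discounted welfare as the exactly optimal government.

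The harder question arises when the government may concentrate its capacity. It can then imitate the entrepreneurs, so it wins on discounted welfare. But the conjecture is about where the country ends up, and neither side maximizes that. Pooling \(M\) streams of experiments has the same effect as dividing the discount rate by \(M\). The question is therefore a basic one about bandits: does a more patient experimenter make a better final choice?

The main result answers this question for Brownian returns and independent normal priors. If all industries are equally noisy, the answer is yes. Patience weakly raises the probability of specializing in the best industry, and it shifts the distribution of long-run returns upward. Equal noise cannot be relaxed, because any two different noise levels can be used to build an economy in which the entrepreneurs end up strictly better off. With Bernoulli outcomes and beta priors, there are economies in which each entrepreneur is nearly certain to find the best industry while the optimal government is nearly certain to miss it.

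The positive result rests on a new property of the Gittins index: a fall in the discount rate raises the index of a less explored industry at least as much as that of a more explored one. The index is defined by a free boundary with no known closed form. Chang and Lai (1987) and Brezzi and Lai (2002) give expansions and approximations for it, and Gittins and Wang (1992) and Yao (2006) establish first-order monotonicity properties of such indices. The property needed here is of second order. I derive it from the symmetries of the heat equation, and combine it with a path-switching argument of the kind introduced by Karlin and McGregor (1959).

That optimal experimentation can end in error is known from Rothschild (1974), Banks and Sundaram (1992) and Brezzi and Lai (2000). Kelly (1981) and Aghion et al. (1991) study the limit of perfect patience. With one risky and one safe alternative, as in Bolton and Harris (1999) and Keller et al. (2005), a larger cooperating team simply gives up later, so the comparison is immediate. With several risky industries, persisting longer with one means neglecting another. I know of no earlier result that ranks the long-run choices made at two finite discount rates in that case.

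A related literature asks whether agents who observe one another find the best alternative (Bala and Goyal, 1998; Camargo, 2014; Banihashem et al., 2023; Koh and Li, 2026). Strumpf (2002) compares the amount of policy innovation under central and local government. The entrepreneurs here do not observe one another, so the part of Klimenko's discussion that concerns observational learning is outside this paper.

Section 2 describes the model. Section 3 compares discounted welfare. Section 4 states the property of the index, and Section 5 applies it to long-run specialization. Section 6 concludes. Proofs are in Appendix A.

## 2. The basic model

There are \(N\) industries with statistically independent characteristics. All decision-makers are risk neutral and share the correct prior. Each of \(M\) entrepreneurs has one unit of capacity and sees only her own results. The government has \(M\) units and sees the results of all of them. Probabilities and expectations are ex ante, so they average over the prior.

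### 2.1. Discrete entry

Each entry into an industry yields a reward and changes the decision-maker's information about that industry alone. Let \(R_i(n)\) be the expected reward from the next entry into industry \(i\), given the first \(n\) outcomes. Rewards are bounded, unused capacity earns zero, and the discount factor is \(\beta<1\). This includes Klimenko's model. The Gittins index is

\[
\nu_i(n)=\operatorname*{ess\,sup}_{\tau>n}\frac{E_n\sum_{k=n}^{\tau-1}\beta^{k-n}R_i(k)}{E_n\sum_{k=n}^{\tau-1}\beta^{k-n}},
\]

where \(\tau\) ranges over stopping times. With one unit of capacity, it is optimal to enter an industry with the largest index whenever that index is positive (Gittins and Jones, 1974).

### 2.2. Continuous entry with normal beliefs

Industry \(i\) has an unknown mean return \(\theta_i\), which measures the country's true advantage in it. The prior is normal with mean \(m_i\) and variance \(v_i>0\). Cumulative effort \(s\) yields the cumulative return \(\theta_i s+\sigma_iW_i(s)\), where \(W_i\) is a standard Brownian motion and \(\sigma_i>0\) is the industry's *noise level*. All capacity is used, and the discount rate is \(\rho>0\).

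Call \(T=\sigma_i^2/v_i+s\) the *experience* with the industry. The posterior variance is \(\sigma_i^2/T\). The posterior mean \(\mu_i(T)\) is a martingale with volatility \(\sigma_i/T\), and it converges to \(\theta_i\). The Gittins index is

\[
\mu_i(T)+\sigma_i\,b(T,\rho),\qquad b(T,\rho)=T^{-1/2}\psi(\rho T).\tag{1}
\]

Here \(b\) is the *learning premium*, and its form follows from Brownian scaling.

For independent arms with integrable discounted rewards, there is an optimal policy that works only on arms whose lowest index to date is the largest (El Karoui and Karatzas, 1994; Kaspi and Mandelbaum, 1998). Decision-makers are assumed to follow this index policy.

A government that can divide \(M\) units of effort freely accumulates effort \(s=Mt\) by time \(t\). It discounts that effort by \(e^{-(\rho/M)s}\). Its problem is therefore exactly that of an entrepreneur with discount rate \(\rho/M\).

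## 3. Optimal targeting and independent entry

Consider discrete entry, and let the government license at most one firm per industry per period. Let \(W_G\) be its maximal expected discounted welfare. For \(M>1\), the index policy need not attain this maximum.

To measure how much the entrepreneurs gain from being able to enter the same industry, open each industry to only \(r\) of them. Choose these \(r\) uniformly at random, independently across industries. Each entrepreneur follows the index policy on the industries open to her. Let \(W_E(r)\) be their total expected discounted welfare.

**Proposition 1.** *In the model of Section 2.1, for \(r=1,\dots,M\),*

\[
W_E(r)\ \ge\ \bigl[1-(1-r/M)^M\bigr]\,W_G.\tag{2}
\]

*In particular, \(W_E(M)\ge W_G\). The factor in Eq. (2) is the best possible for this lottery. For fixed \(r\), no other advance assignment of each industry to \(r\) entrepreneurs guarantees a fraction above \(1-e^{-r}\) in the limit as \(M\to\infty\).*

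**Proof.** See Appendix A.

The case \(r=M\) is the comparison in Klimenko's footnote 40. It holds weakly with no further conditions. When \(r=1\), the entrepreneurs obey the same restriction as the government, and they still obtain more than 63 percent of its welfare. The proof uses the prevailing charges of Weber (1992). The factor in Eq. (2) is familiar, for \(r=1\), from random assignment with submodular valuations (Vondrák, 2008).

From now on the government is free to concentrate its capacity.

## 4. Properties of the learning premium

The premium in Eq. (1) falls with experience and rises with patience. The next result shows how the two effects interact.

**Proposition 2.** *In the model of Section 2.2, \(\psi\) is smooth and decreasing, and \(2x\psi''(x)+\psi'(x)\ge0\) for all \(x>0\). Consequently, if \(\rho'<\rho\), then*

\[
D(T)=b(T,\rho')-b(T,\rho)
\]

*is nonnegative and nonincreasing in \(T\).*

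**Proof.** See Appendix A.

An equivalent form of the inequality is that the index is convex in the posterior standard deviation. For targeting, it means that greater patience can change the ranking of two equally noisy industries in only one direction, in favor of the less explored one.

## 5. The long-run pattern of specialization

In the normal model, let \(L_i(\rho)\) be the lowest value that the index of industry \(i\) would take if the industry were operated forever. These values are almost surely distinct, as shown in Appendix A. Define

\[
I(\rho)=\arg\max_i L_i(\rho).
\]

Any other industry is dropped for good once its index falls below \(L_{I(\rho)}(\rho)\), so it receives only finite effort. Thus an entrepreneur specializes in \(I(\rho)\), and the government in \(I(\rho/M)\). Setting \(b=0\) defines \(I(\infty)\), the long-run choice of myopic entrants who see all past results.

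**Proposition 3.** *Consider the model of Section 2.2.*

*(1) Suppose \(\sigma_1=\dots=\sigma_N\). For any prior means and variances, any real \(\lambda\) and any \(k\), the probabilities*

\[
P\bigl(\theta_{I(\rho)}>\lambda\bigr)\qquad\text{and}\qquad P\bigl(I(\rho)\text{ is one of the }k\text{ best industries}\bigr)
\]

*are nonincreasing in \(\rho\in(0,\infty]\).*

*(2) Let \(\sigma_A<\sigma_B\), let \(0<\rho'<\rho<\infty\), and let \(1<K<\sqrt{\sigma_B/\sigma_A}\). There is an economy in which every industry has noise level \(\sigma_A\) or \(\sigma_B\), and*

\[
E\,\theta_{I(\rho)}>K\,E\,\theta_{I(\rho')}>0.
\]

**Proof.** See Appendix A.

Fix any set of admissible noise levels and any \(M\ge2\). Proposition 3 shows that the government specializes at least as well as an entrepreneur in every economy with those noise levels if and only if the set has one element.

The reasoning is as follows. A small increase in patience matters only when two industries have nearly the same lowest index. With equal noise, it favors the industry that reached its low point with less experience. An industry that recovered from an early low point tends to be better than one that reached the same low point after extensive testing. With unequal noise, patience also favors industries that can be assessed quickly, and these need not have the greater potential.

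The reversal can be far more severe with Bernoulli outcomes. Suppose each entry yields one of two fixed industry-specific payoffs, and the probability of the higher one has a beta prior. Let the government issue its \(M\) licenses at equal intervals within each period, seeing each result before the next license. It then follows the index policy with discount factor \(\beta'=\beta^{1/M}\).

**Proposition 4.** *Let \(0\le\beta<\beta'<1\) and \(\varepsilon>0\). There is a finite set of Bernoulli industries with independent beta priors in which the index policy for \(\beta\) settles on the best industry with probability at least \(1-\varepsilon\), while the index policy for \(\beta'\) does so with probability at most \(\varepsilon\).*

**Proof.** See Appendix A.

The case \(\beta=0\) describes unassisted entry by myopic firms with public information. An optimal policy based on the correct prior can therefore steer the country away from an industry that the market was nearly certain to find.

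## 6. Conclusion

Independent entrepreneurs do at least as well in discounted welfare as any government that must spread its licenses across industries. Against a government that can concentrate them, the long-run comparison depends on how industries reveal their quality. In the normal model, pooling is reliably beneficial when all industries are equally noisy, and any inequality in noise levels permits a reversal.

Two questions remain open. One is whether \(\sqrt{\sigma_B/\sigma_A}\) is also an upper bound on a suitably normalized reversal, so that nearly equal noise implies nearly monotone outcomes. The other is how the comparison changes when entrepreneurs observe one another's choices.

## Appendix A

**Proof of Proposition 1.** (I) Draw each industry's sequence of outcomes in advance, and define the *charge* \(c_i(n)=\min_{k\le n}\nu_i(k)\). Under any government policy, let \(t_n\) be the period of entry number \(n+1\) into industry \(i\), with \(t_n=\infty\) if there is none. Then

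\[
E\sum_n\beta^{t_n}R_i(n)\le E\sum_n\beta^{t_n}c_i(n).\tag{A.1}
\]

To see this, condition on the other industries' sequences and on any randomization. The weight \(\beta^{t_n-n}\) is determined by the first \(n\) outcomes in industry \(i\). It is nonincreasing in \(n\), because there is at most one entry per period.

Divide the entries into spells on which \(c_i\) is constant. At the start of a spell the charge equals the index. Hence the sum of \(\beta^n(R_i(n)-c_i(n))\), from that point to any stopping time within the spell, has nonpositive expectation. Nonincreasing adapted weights are mixtures of such stopping rules, which gives Eq. (A.1).

For the index policy with one unit of capacity, Eq. (A.1) is an equality, and the positive charges are incurred in decreasing order (Weber, 1992).

(II) For \(\lambda>0\) and an integer \(t\ge1\), put \(x_i=\min\{1,\#\{n:c_i(n)>\lambda\}/t\}\). In its first \(t\) periods the government incurs at most \(Mt\min\{1,\sum_ix_i/M\}\) charges above \(\lambda\). An entrepreneur with access to the set \(S\) incurs exactly \(t\min\{1,\sum_{i\in S}x_i\}\). Summation by parts gives

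\[
W_G\le M(1-\beta)\,E\int_0^\infty\sum_{t\ge1}t\beta^{t-1}\min\Bigl\{1,\frac1M\sum_ix_i\Bigr\}\,d\lambda .
\]

Likewise, \(W_E(r)\) equals the right side with the minimum replaced by \(f(x)=E_S\min\{1,\sum_{i\in S}x_i\}\). Here \(S\) contains each industry independently with probability \(r/M\).

The function \(f\) is concave and nondecreasing. Each vertex of the polytope \(\{0\le x_i\le1,\ \sum_ix_i\le M\}\) has \(k\le M\) coordinates equal to one and the rest zero. At such a vertex,

\[
f=1-(1-r/M)^k\ge\frac kM\bigl[1-(1-r/M)^M\bigr].
\]

Concavity gives \(f(x)\ge[1-(1-r/M)^M]\min\{1,\sum_ix_i/M\}\) on the polytope, and monotonicity extends this to the unit cube. This proves Eq. (2).

(III) Equality holds when there are exactly \(M\) industries, all with the same known positive reward.

For the last claim, let each of \(N\) industries pay 1 forever with probability \(M/N\), and 0 forever otherwise. Let \(\beta\to1\) and then \(N\to\infty\). Then \((1-\beta)W_G\) tends to \(E\min\{M,\Pi\}\ge M-\sqrt M\), where \(\Pi\) is Poisson with mean \(M\). An entrepreneur with \(n\) industries earns at most \(1-(1-M/N)^n\) per period, and the average \(n\) is \(rN/M\). By concavity, the entrepreneurs' total is at most \(M(1-e^{-r})\) in the limit. ∎

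**Proof of Proposition 2.** Let \(Y_s\) start at \(y\) and be a driftless diffusion with volatility \(1/(T+s)\). Define

\[
V(T,y,\rho)=\sup_\tau E\int_0^\tau e^{-\rho s}Y_s\,ds,\qquad
\mathcal A\Phi=\rho\Phi-\Phi_T-\frac{\Phi_{yy}}{2T^2}.
\]

By the definition of the index, \(V>0\) exactly when \(y>-b(T,\rho)\). The first exit time \(\tau\) from this region is optimal, and inside it \(V\) is smooth with \(\mathcal AV=y\) (Peskir and Shiryaev, 2006). Scaling gives

\[
V(T,y,\rho)=\sqrt T\,V(1,y\sqrt T,\rho T).\tag{A.2}
\]

(I) *Bounds and convexity.* From \(y=0\), it is strictly profitable to stop at \(s=1\) if \(Y_1<0\) and otherwise continue forever. Hence \(b>0\).

Put \(a=1/(T\sqrt{2\rho})\). Let \(U(y)=(y+ae^{-1-y/a})/\rho\) for \(y\ge-a\), and \(U=0\) otherwise. This function is nonnegative, convex and continuously differentiable, and \(\mathcal AU\ge y\) at all experience levels from \(T\) onward. Thus \(V\le U\), which gives a bound also found in Yao (2006):

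\[
0<T\,b(T,\rho)\le(2\rho)^{-1/2}.\tag{A.3}
\]

Next fix \(\rho_0\) and \(\lambda<\psi(\rho_0)\), and let \(\tau\) be optimal from \((1,-\lambda,\rho_0)\). Put

\[
p(s)=P(\tau>s),\qquad g(s)=E[Y_s;\tau>s],\qquad w(s)=E[V(1+s,Y_s,\rho_0);\tau>s].
\]

Then \(w(s)=\int_s^\infty e^{-\rho_0(u-s)}g(u)\,du\). Since \(\rho_0V\ge y\), we have \(w'=\rho_0w-g\ge0\). Using the same \(\tau\) at any rate \(\rho\) gives

\[
\psi(\rho)\ge\lambda+\frac{\int e^{-\rho s}g\,ds}{\int e^{-\rho s}p\,ds}\ge\lambda+(\rho_0-\rho)\,\Gamma(\rho),
\qquad \Gamma(\rho)=\frac{\int e^{-\rho s}w\,ds}{\int e^{-\rho s}p\,ds}.
\]

As \(w\) is nondecreasing and \(p\) nonincreasing, \(\Gamma\) is nonincreasing. Therefore \(\psi(\rho)\ge\lambda+(\rho_0-\rho)\Gamma(\rho_0)\) for all \(\rho\). So \(\psi\) is a supremum of affine functions and is convex. It is positive and tends to zero, so it is strictly decreasing. In particular, \(b\) is locally Lipschitz.

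(II) *Regularity.* Inside the region, the envelope theorem gives

\[
V_y=E\int_0^\tau e^{-\rho s}ds,\qquad V_\rho=-E\int_0^\tau se^{-\rho s}Y_s\,ds .
\]

Points of a Lipschitz boundary are regular, so \(V_y\) tends to zero there. Direct differentiation shows that

\[
\mathcal AV_y=1,\qquad \mathcal AG=(\rho T^2-2T)y,\qquad\text{where } G=T^2(\rho V-V_T)=T^2y+\tfrac12V_{yy}.
\]

Smoothness up to the boundary follows by the method of Schaeffer (1976). Use the coordinate \(y+b(T,\rho)\), which flattens the boundary and adds a bounded drift. The boundary \(L^p\) estimates for linear parabolic equations (Lieberman, 1996), applied to \(V_y\), make \(V_{yy}\) continuous up to the boundary. So are \(V_T\) and \(G\). Both vanish there, because \(V=V_y=0\) along the boundary. The same estimates then make \(G_y\) Hölder continuous up to the boundary.

Differentiating \(V_y(T,-b,\rho)=0\) gives \(b_T=-G_y/(2T^4b)\), so the added drift is Hölder continuous. Each application of the boundary Schauder estimates to \(G\) now gains half a derivative for \(b_T\). Hence \(b\) is smooth, and \(V\) is smooth on the closed region. Smoothness in \(\rho\) follows from Eq. (A.2). On the boundary, \(V\) and its first derivatives vanish, and

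\[
V_{yy}=2T^2b,\quad V_{yT}=V_{yy}b_T,\quad V_{y\rho}=V_{yy}b_\rho,\quad V_{\rho\rho}=V_{yy}b_\rho^2.\tag{A.4}
\]

We also need growth bounds for \(T\ge1\). The functions \(V\), \(V_y\) and \(V_\rho\) grow at most polynomially in \((T,y)\). So do \(V_T\), by Eq. (A.2), and \(V_{yy}\), by \(\mathcal AV=y\).

Convexity and Eq. (A.3) give \(|\psi'(x)|\le2\psi(x/2)/x\le2x^{-3/2}\), so \(|b_\rho|\le C\) uniformly in \(T\ge1\). A small change \(h\) in \(\rho\) thus moves \(\tau\) by no more than a change of \(\pm C|h|\) in \(y\). Hence \(|V_{y\rho}|\le CV_{yy}+\rho^{-2}\). Finally, holding \(\tau\) fixed shows that \(V_{\rho\rho}\ge E\int_0^\tau s^2e^{-\rho s}Y_s\,ds\), which is a polynomial lower bound.

(III) *Identities at the boundary.* Fix \(\rho\), start at \(T=1\), and write \(s=T-1\). Define the numbers

\[
b=\psi(\rho),\qquad d=-\rho\psi'(\rho)>0,\qquad \eta=\eta(\rho)=bd,
\]

and the following functions of \(T\):

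\[
\bar b=b(T,\rho),\qquad \bar d=-\rho\, b_\rho(T,\rho),\qquad \bar\eta=T\bar b\bar d=\eta(\rho T).
\]

Start \(Y\) at \(y_0=-b+\epsilon\), and let \(B=V_y(1,y_0,\rho)\). Write

\[
\langle f\rangle=\frac1BE\int_0^\tau e^{-\rho s}f(1+s,Y_s)\,ds,\qquad
[f]=\frac1BE\bigl(e^{-\rho\tau}f(1+\tau,Y_\tau)\bigr).
\]

Thus \(\langle1\rangle=1\). If \(\Phi\) and \(\mathcal A\Phi\) have polynomial growth, Dynkin's formula gives

\[
\Phi(1,y_0)/B=\langle\mathcal A\Phi\rangle+[\Phi].\tag{A.5}
\]

If \(\Phi(1,-b)=0\), the left side tends to \(\Phi_y(1,-b)/(2b)\) as \(\epsilon\to0\).

Put \(Q=y^2+1/T\) and \(H=(s/T)V_y-yV\). The operator \(\mathcal D=\partial_\rho-s\) commutes with \(\mathcal A\). Apply Eq. (A.5) to the functions below, using Eq. (A.4).

| \(\Phi\) | \(\mathcal A\Phi\) | Boundary value | Limit of left side |
|---|---|---|---|
| \(s\) | \(\rho s-1\) | \(s\) | \(0\) |
| \(V\) | \(y\) | \(0\) | \(0\) |
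| \(\mathcal DV\) | \(-sy\) | \(0\) | \(-d/\rho\) |
| \(sy\) | \(\rho sy-y\) | \(-s\bar b\) | \(0\) |
| \(G\) | \((\rho T^2-2T)y\) | \(0\) | \(b/2+d\) |
| \(s^2y\) | \(\rho s^2y-2sy\) | \(-s^2\bar b\) | \(0\) |
| \(H\) | \(1-Q\) | \(0\) | \(0\) |
| \(Ty^2-b^2\) | \((\rho T-1)Q-\rho(1+b^2)\) | \(T\bar b^2-b^2\) | \(-1\) |
| \(\mathcal DH\) | \(-s(1-Q)\) | \(-2s\bar\eta/\rho\) | \(-\eta/\rho\) |

The first row shows that \(0\le[s]\le1\). The function \(\bar\eta\) is bounded, and convexity of \(\psi^2\) gives \(0\le b^2-T\bar b^2\le2\eta s\). Choose a sequence \(\epsilon\to0\) along which \([s]\), \([s\bar\eta]\) and \([b^2-T\bar b^2]\) converge. The table then makes the other averages below converge, and the brackets now denote these limits.

Put \(\delta=[s]\) and \(q=\rho\langle sQ\rangle\ge0\). The first six rows give, in order,

\[
\rho\langle s\rangle=1-\delta,\qquad \langle y\rangle=0,\qquad \rho\langle sy\rangle=d,\qquad [s\bar b]=d,
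\]
\[
\rho^2\langle s^2y\rangle=2d+\rho(b/2-d),\qquad [s^2\bar b]=b/2-d.\tag{A.6}
\]

It follows that \(d\le b/2\) for every \(\rho\). This says that \(\sqrt x\,\psi(x)\) is nondecreasing, and hence so is \(T\bar b\). It also follows that \([sT\bar b]=b/2\), so Eq. (A.3) gives

\[
\omega:=\rho b^2\le2\delta^2.\tag{A.7}
\]

The seventh row gives \(\langle Q\rangle=1\). The last two then give

\[
q=\omega+[b^2-T\bar b^2]\le\omega+2\eta\delta,\tag{A.8}
\]
\[
X:=1-\delta-q=\eta-2[s\bar\eta].\tag{A.9}
\]

(IV) *A bound on \(\eta\).* Return briefly to \(\epsilon>0\). Represent \(Y_s\) as the posterior mean of \(\Delta\sim N(y_0,1)\), given observations \(\Delta s+W_s\). Then \(Q\) is the posterior mean of \(\Delta^2\). The time \(\tau\) is the first at which \(\Delta s+W_s\le-\ell(s)\), where \(\ell(s)=y_0+T\bar b\) is positive and nondecreasing.

Fix \(s\), and let \(p(\Delta)=P(\tau>s\mid\Delta)\). This function is smooth and nondecreasing. For \(\Delta>0\), changing the drift from \(\Delta\) to \(-\Delta\) gives

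\[
p(\Delta)=E_{-\Delta}\bigl(1-e^{-2\Delta Z}\bigr),
\]

where \(Z=\ell(\tau)\) if \(\tau\le s\) and \(Z=\infty\) otherwise. Under drift \(-\Delta\), the variable \(Z\) is pathwise nonincreasing in \(\Delta\). The ratio \((1-e^{-2\Delta Z})/\Delta\) decreases in \(\Delta\) and increases in \(Z\). Hence \(p(\Delta)/\Delta\) is nonincreasing for \(\Delta>0\). Since also \(p'\ge0\), we have \(\Delta p'\le p\) for all real \(\Delta\).

Gaussian integration by parts now gives

\[
E\bigl((\Delta-y_0)\Delta\,p(\Delta)\bigr)=E(p+\Delta p')\le2Ep .
\]

That is, \(E(Q-y_0Y_s;\tau>s)\le2P(\tau>s)\). Multiply by \(\rho se^{-\rho s}/B\), integrate over \(s\), and pass to the limit:

\[
q+\eta\le2(1-\delta).\tag{A.10}
\]

I claim that \(\eta(x)\le3/2\) for all \(x\). Suppose \(\eta(x_0)>3/2\). Since \(\eta\) is continuous and tends to zero at infinity, we may choose \(\rho\) to maximize it on \([x_0,\infty)\). Then \(\bar\eta\le\eta\), and Eq. (A.10) gives \(\delta<1/4\). But Eq. (A.9) now gives \(\eta\le(1-\delta)/(1-2\delta)<3/2\), a contradiction.

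(V) *The second derivative.* Let \(\Phi=\rho^2(\mathcal D+J\partial_y)^2V\), where \(J=d/\rho\) is held constant in the differentiation. Then \(\mathcal A\Phi=\rho^2s^2y-2d\rho s\), and the boundary value of \(\Phi\) is \(2T^2\bar b(d-\bar d)^2\).

At \(T=1\), the function \(V\) is a smooth multiple of \((y+\psi(\rho))^2\). The derivative of \(y+\psi(\rho)\) along \(\partial_\rho+J\partial_y\) vanishes at the chosen \(\rho\). Hence \(\Phi(1,y_0)/B\to\rho^2\psi''(\rho)\).

By (II), \(\Phi\) has a polynomial lower bound. Localization and Fatou's lemma therefore give Eq. (A.5) with "\(\ge\)". For any \(\alpha\),

\[
2T^2\bar b(d-\bar d)^2\ge4\alpha sT\bar b(d-\bar d)-2\alpha^2s^2\bar b .
\]

By Eqs. (A.6) and (A.9), the right side has limiting boundary average \(2\alpha X-\alpha^2(b-2d)\). Therefore

\[
\rho^2\psi''\ge2d\delta+\rho(b/2-d)+2\alpha X-\alpha^2(b-2d).
\]

Put \(\alpha=\gamma/b\) and \(z=1-2d/b\in[0,1]\). Dividing by \(d\) gives, for every \(\gamma\),

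\[
\frac{\rho\psi''}{-\psi'}\ \ge\ 2\delta+\frac{\omega z/2+2\gamma X-\gamma^2z}{\eta}.\tag{A.11}
\]

There are three cases.

- If \(\delta\ge1/4\), take \(\gamma=0\). The right side is at least \(1/2\).
- If \(\delta<1/4\) and \(\eta\ge1\), then \(X\ge\eta-3\delta\) by Eq. (A.9) and (IV). With \(\gamma=\eta/3\), the right side is at least \(5\eta/9>1/2\).
- If \(\delta<1/4\) and \(\eta<1\), then \(\omega\le1/8\) and \(X\ge1-3\delta-\omega\), by Eqs. (A.7) and (A.8). With \(\gamma=1/3\), the numerator is at least \(5/9-2\delta-\omega/6>0\). The right side is therefore at least \(5/9-1/48>1/2\).

Thus \(2x\psi''+\psi'\ge0\), so \(-\sqrt x\,\psi'(x)\) is nonincreasing. Consequently \(-b_\rho(T,\rho)=-\sqrt T\,\psi'(\rho T)\) is positive and nonincreasing in \(T\). Integrating from \(\rho'\) to \(\rho\) completes the proof. ∎

**Proof of Proposition 3.** (I) *No ties.* The process \(\mu_i(T)-\theta_i\) is a Brownian motion in the variable \(\sigma_i^2/T\). By Eq. (A.3) and the law of the iterated logarithm, the index falls below its limit \(\theta_i\). Its minimum is therefore attained at finite experience. When the index first reaches a given level, it immediately falls below it, because \(b\) is smooth. Hence each \(L_i(\rho)\) has no atoms, and ties have probability zero. The same holds for \(b=0\).

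(II) *Switching paths.* For part (1), normalize the common noise level to one. Regard each \(\mu_i\) as a path indexed by experience. The paths are independent and have the same transition law, although their starting points may differ.

Let \(F_i\) be the indicator of \(\theta_i>\lambda\), or of \(i\) being among the \(k\) best. Fix \(\rho'<\rho<\infty\), and write \(L_i=L_i(\rho)\) and \(L_i'=L_i(\rho')\). For \(i\ne j\), define

\[
\Omega_{ij}=\{I(\rho)=j,\ \ L_i'>L_j',\ \ L_j'>L_h'\text{ for all }h\ne i,j\}.
\]

I claim that

\[
E(F_i-F_j;\ \Omega_{ij})\ge0.\tag{A.12}
\]

On \(\Omega_{ij}\), let \(a\) be the first experience level at which the \(\rho\)-index of \(i\) attains its minimum. Let \(c\) be the first at which the \(\rho'\)-index of \(j\) attains its minimum. Then

\[
L_i+D(a)\ge L_i'>L_j'\ge L_j+D(c).
\]

Since \(L_j>L_i\), we have \(D(a)>D(c)\), and Proposition 2 gives \(a<c\). Also \(\mu_i(c)>\mu_j(c)\), because \(L_i'>L_j'\).

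Suppose that \(\theta_i<\theta_j\). The two paths must then meet after \(c\). Let \(u\) be their first such meeting, and exchange their continuations after \(u\). The new configuration has the following properties.

- The value \(L_i\) does not rise, since the path of \(i\) is unchanged at \(a\).
- The value \(L_j\) does not fall. On the new continuation of \(j\), the \(\rho\)-index is at least \(L_i'-D(T)\ge L_i'-D(c)>L_j\).
- The value \(L_j'\) and the point \(c\) are unchanged, since the new continuation of \(j\) has \(\rho'\)-index at least \(L_i'\).
- The new value of \(L_i'\) is at least \(L_j'\).

Apart from ties, the new configuration thus lies in \(\Omega_{ij}\). It has the same \(c\) and \(u\), and \(\theta_i\) and \(\theta_j\) have been exchanged.

This map preserves probability. Enumerate the rationals, and partition the configurations by the first rational \(t\) lying in \((c,u)\). On each piece, the exchange occurs at the first meeting after \(t\). That is a stopping time, so the exchange preserves the joint law by the strong Markov property. The images of the pieces are disjoint because \(c\) and \(u\) are preserved. Each negative contribution to Eq. (A.12) is therefore matched by an equal positive one.

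(III) *Small steps.* Temporarily add to each prior mean an independent, publicly known shift, uniform on \([-\zeta,\zeta]\). Eq. (A.12) still holds, and the \(L_i\) are now independent with densities at most \(1/(2\zeta)\).

Let \(\bar D\) be the largest value of \(D\) over the experience levels that occur. Outside the events \(\Omega_{ij}\), the long-run choice can change only if two industries overtake \(j=I(\rho)\). Both must then have \(L\)-values within \(\bar D\) of \(L_j\). Hence

\[
EF_{I(\rho')}-EF_{I(\rho)}\ge-N^3\bigl(\bar D/2\zeta\bigr)^2 .
\]

Divide \([\rho',\rho]\) into \(n\) equal steps. In each step \(\bar D=O(1/n)\), so the total error tends to zero as \(n\to\infty\). Then let \(\zeta\to0\). The indicators converge almost surely because there are no ties. Finally, \(b\to0\) uniformly as \(\rho\to\infty\), which covers \(I(\infty)\). This proves part (1).

(IV) *Unequal noise.* Choose \(K_1\) with \(K<K_1<\sqrt{\sigma_B/\sigma_A}\). Give industries of types \(A\) and \(B\) the noise levels \(\sigma_A\) and \(\sigma_B\), and the prior variances \(h^2\) and \(K_1^2h^2\).

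The function \(\sqrt x\,\psi(x)\) is nondecreasing and bounded, so it has a limit \(\kappa>0\). The premium \(\sigma b(\sigma^2/v,\rho)\) is therefore asymptotic to \(\kappa v/(\sigma\sqrt\rho)\) as \(v\to0\). Since \(1/\sigma_A>K_1^2/\sigma_B\), the move from \(\rho\) to \(\rho'\) raises the initial index of type \(A\) by more when \(h\) is small. We can thus take \(m_A=0\) and \(m_B=O(h^2)\) so that type \(B\) has the strictly higher initial index at \(\rho\), and type \(A\) at \(\rho'\).

Consider one industry at either rate, and let \(t\in[0,1]\) be the fraction of its prior variance \(v\) that has been resolved. Its index has changed by \(\sqrt v\,(Z_t-f(t))\), where \(Z\) is a standard Brownian motion and \(\theta=m+\sqrt v\,Z_1\). Since \(T^2|b_T|\le Tb\), Eq. (A.3) gives \(0\le f(t)\le at\) with \(a=O(h)\).

Let \(S_\epsilon\) be the event that the index never falls \(\epsilon\sqrt v\) below its initial value. The crossing formula for a Brownian bridge gives

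\[
\bigl(1-e^{-2\epsilon(z-a+\epsilon)}\bigr)^+\le P(S_\epsilon\mid Z_1=z)\le\bigl(1-e^{-2\epsilon(z+\epsilon)}\bigr)^+ .
\]

So \(P(S_\epsilon)>0\). After division by \(2\epsilon\), the bounds tend to \((z-a)^+\) and \(z^+\). Hence \(E(Z_1\mid S_\epsilon)=\sqrt{\pi/2}+O(h)\) for all sufficiently small \(\epsilon\).

Now take \(n\) industries of each type. Except with probability exponentially small in \(n\), the two largest \(L\)-values belong to the type with the higher initial index and lie within any prescribed distance of that index. The exceptional event contributes negligibly to expected returns, because \(E\max_i\theta_i^2=O(n)\). Given the other industries, the winner is conditioned only on exceeding the second largest value, which is an event \(S_\epsilon\). For large \(n\), therefore,

\[
E\theta_{I(\rho)}=K_1h\sqrt{\pi/2}+O(h^2),\qquad E\theta_{I(\rho')}=h\sqrt{\pi/2}+O(h^2).
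\]

Taking \(h\) small proves part (2). ∎

**Proof of Proposition 4.** (I) Consider an industry with payoffs 0 and 1, a uniform prior, posterior mean \(\hat p_t\), and initial index \(\nu(\beta)\). An index is at least the posterior mean reward. With nonnegative payoffs, it is at most that mean divided by \(1-\beta\).

Let \(\tau\) be the first time the index is below \(\lambda\), and put \(g_t=E(\hat p_t-\lambda;\tau>t)\). The sequence \(g_t\) is nondecreasing, because \(\hat p_t\) is a martingale and \(\hat p_\tau<\lambda\). This has two consequences.

First, use the \(\beta\)-index and \(\lambda=\nu(\beta)\). Then \(\sum\beta^tg_t=0\). The sequence is not constant, since a long run of failures forces stopping. Hence \(\sum\beta'^tg_t>0\), and so \(\nu(\beta')>\nu(\beta)\).

Second, use the \(\beta'\)-index and \(\lambda<\nu(\beta')\). Then \(\sum\beta'^tg_t>0\). If \(\tau\) were almost surely finite, \(g_t\) would increase to zero, a contradiction. So the index stays at or above \(\lambda\) forever with positive probability, as in Banks and Sundaram (1992).

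Rescale the payoffs affinely so that the initial index is negative under \(\beta\) and above 1 under \(\beta'\). Call this type \(A\). Take enough copies that, with probability at least \(1-\varepsilon/2\), the \(\beta'\)-index of some copy never falls below 1.

(II) Let \(H>2\) exceed the payoffs of type \(A\). Choose \(\alpha>0\) with \(2H\alpha<1-\beta'\), and \(n\) with \((1-\alpha)^n<\varepsilon/4\). Add industries \(B_1,\dots,B_n\). Industry \(B_k\) pays \(H_k\) on success and zero on failure, where \(2H>H_1>\dots>H_n>H\). Its prior is beta with shape parameters \(\alpha\zeta\) and \((1-\alpha)\zeta\).

The indices of these industries are always positive, and are initially below 1 under both discount factors. So the \(\beta\)-policy never tries type \(A\). With probability at least \(1-\varepsilon/2\), the \(\beta'\)-policy never tries type \(B\).

Let \(\zeta\) be small. After an initial failure, the index of \(B_k\) is \(O(\zeta)\), which is below that of any untried \(B_j\). After an initial success, its posterior success probability is \(1-O(\zeta)\). By the maximal inequality, that probability stays above \(1/2\) forever with probability \(1-O(\zeta)\), in which case the index stays above 1. Thus the \(\beta\)-policy tries \(B_1,B_2,\dots\) in order and, except with probability \(O(\zeta)\), keeps the first one whose initial outcome is a success.

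Such an industry exists with probability above \(1-\varepsilon/4\). The expected absolute difference between each true success probability and the industry's first outcome is \(O(\zeta)\). For small \(\zeta\), with probability at least \(1-\varepsilon/2\), this industry is therefore the best one and the \(\beta\)-policy settles on it. The \(\beta'\)-policy then settles on the best industry with probability at most \(\varepsilon\). ∎

## References

Aghion, P., Bolton, P., Harris, C., Jullien, B., 1991. Optimal learning by experimentation. Review of Economic Studies 58, 621–654.

Bala, V., Goyal, S., 1998. Learning from neighbours. Review of Economic Studies 65, 595–621.

Banihashem, K., Hajiaghayi, M., Shin, S., Slivkins, A., 2023. Bandit social learning: exploration under myopic behavior. arXiv:2302.07425.

Banks, J.S., Sundaram, R.K., 1992. Denumerable-armed bandits. Econometrica 60, 1071–1096.

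Bolton, P., Harris, C., 1999. Strategic experimentation. Econometrica 67, 349–374.

Brezzi, M., Lai, T.L., 2000. Incomplete learning from endogenous data in dynamic allocation. Econometrica 68, 1511–1516.

Brezzi, M., Lai, T.L., 2002. Optimal learning and experimentation in bandit problems. Journal of Economic Dynamics and Control 27, 87–108.

Camargo, B., 2014. Learning in society. Games and Economic Behavior 87, 381–396.

Chang, F., Lai, T.L., 1987. Optimal stopping and dynamic allocation. Advances in Applied Probability 19, 829–853.

El Karoui, N., Karatzas, I., 1994. Dynamic allocation problems in continuous time. Annals of Applied Probability 4, 255–286.

Gittins, J.C., Jones, D.M., 1974. A dynamic allocation index for the sequential design of experiments. In: Gani, J., et al. (Eds.), Progress in Statistics. North-Holland, Amsterdam, pp. 241–266.

Gittins, J.C., Wang, Y.-G., 1992. The learning component of dynamic allocation indices. Annals of Statistics 20, 1625–1636.

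Karlin, S., McGregor, J., 1959. Coincidence probabilities. Pacific Journal of Mathematics 9, 1141–1164.

Kaspi, H., Mandelbaum, A., 1998. Multi-armed bandits in discrete and continuous time. Annals of Applied Probability 8, 1270–1290.

Keller, G., Rady, S., Cripps, M., 2005. Strategic experimentation with exponential bandits. Econometrica 73, 39–68.

Kelly, F.P., 1981. Multi-armed bandits with discount factor near one: the Bernoulli case. Annals of Statistics 9, 987–1001.

Klimenko, M.M., 2004. Industrial targeting, experimentation and long-run specialization. Journal of Development Economics 73, 75–105.

Koh, A., Li, R., 2026. Balanced social learning. arXiv:2610.25814.

Lieberman, G.M., 1996. Second Order Parabolic Differential Equations. World Scientific, Singapore.

Peskir, G., Shiryaev, A., 2006. Optimal Stopping and Free-Boundary Problems. Birkhäuser, Basel.

Rothschild, M., 1974. A two-armed bandit theory of market pricing. Journal of Economic Theory 9, 185–202.

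Schaeffer, D.G., 1976. A new proof of the infinite differentiability of the free boundary in the Stefan problem. Journal of Differential Equations 20, 266–269.

Strumpf, K.S., 2002. Does government decentralization increase policy innovation? Journal of Public Economic Theory 4, 207–241.

Vondrák, J., 2008. Optimal approximation for the submodular welfare problem in the value oracle model. Proceedings of the 40th ACM Symposium on Theory of Computing, 67–74.

Weber, R.,1992. On the Gittins index for multiarmed bandits. Annals of Applied Probability 2, 1024–1033.

Yao, Y.-C., 2006. Some results on the Gittins index for a normal reward process. IMS Lecture Notes–Monograph Series 52, 284–294.
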